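# PAC-learning Graphical Models of tree-width $k$ in time $n^{k+O(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that properly learns an $\alpha$-strongly connected graphical model of tree-width $k$ on $n$ discrete variables, to Kullback-Leibler divergence $\epsilon$. For fixed $k$ and a fixed alphabet, it uses $\tilde O(n/\alpha+n/\epsilon)$ samples and time $\tilde O(n^{k+5}/\alpha+n^{k+2}/\epsilon)$. The algorithm of Narasimhan and Bilmes ([15]) needs an oracle for the entropies of arbitrarily large sets of variables. That of Chechetka and Guestrin ([7]) needs only samples, but takes time $n^{2k+O(1)}$, because it tests every candidate separator against every small set that might refute it. We replace this double enumeration by a randomized game between separators and refuting sets. The resulting exponent is optimal up to an additive constant under the Strong Exponential Time Hypothesis. Without strong connectivity, the same method learns every distribution of tree-width $k$ from $\tilde O(n/\epsilon)$ samples in time $\tilde O(n^{k+5}/\epsilon)$, as a model of tree-width $O(k)$ with latent variables.

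## 1 Introduction and Previous work

Suppose that we can sample from a distribution $P$ on $n$ discrete variables, and that $P$ factorizes over an unknown graph of tree-width at most $k$. The proper learning problem asks for a graph of tree-width at most $k$, and a distribution $Q$ factorizing over it, such that $\mathrm{KL}(P\|Q)\le\epsilon$. For $k=1$ the algorithm of Chow and Liu ([8]) does this with $\tilde O(n/\epsilon)$ samples ([4], see also [10]). For larger $k$, maximizing the likelihood is NP-hard ([20]).

Narasimhan and Bilmes ([15]) avoided this hardness for strongly connected models. For every candidate separator they partition the other variables into nearly independent blocks, and they then assemble a tree-decomposition by dynamic programming. Their algorithm makes $O(n^{k+5})$ entropy queries, at precision about $\min(\alpha,\epsilon)/n^4$, on sets of up to $n$ variables. It assumes that polynomially many samples suffice to answer such queries, although for general distributions exponentially many are needed ([21]). Chechetka and Guestrin ([7]) removed this assumption. They observed that any dependence across a false separator is already visible on a small set of variables, which we call a *witness*. There are $n^{k+O(1)}$ separators and $n^{k+O(1)}$ witnesses, so their algorithm takes time $n^{2k+O(1)}$. As far as we know, this is the best published exponent for the problem.

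Other positive results make different assumptions. These include bounds on degrees or interaction strengths ([1, 12]) and a known skeleton ([3]). If $P$ is faithful to its graph and an exact independence oracle is available, then $n^{k+2}$ pairwise tests give a tree-decomposition ([13]). Strong connectivity does not imply faithfulness, and dependence may be invisible on pairs.

We show that the exponent $2k$ can be lowered to $k$, with a nearly linear number of samples (Theorem 13). In all, the algorithm examines $\tilde O(n^{k+4})$ sets, each of at most $6(k+1)$ variables. The reason is that a true separator survives every witness, while the $n$ true bags together refute every false separator. We let separators and witnesses play against each other with multiplicative weights, as in the method of Grigoriadis and Khachiyan for matrix games ([11]). Cai ([6]) used a similar symmetry to remove a quantifier alternation. The game yields a separator that is likely to be consistent with the true bags, although we never identify those bags.

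Applying the game recursively gives a model with latent variables which is close to $P$, with no assumption beyond tree-width (Corollary 9). The bags of this model are $\tilde O(n)$ witnesses that serve for all separators at once, and with them a dynamic program finds a model of width $k$. Finally, we show that the exponent cannot be lowered by more than an additive constant unless the Strong Exponential Time Hypothesis fails (Theorem 14).

## 2 Preliminaries and Notation

The variables are indexed by $V=\{1,\dots,n\}$, and each takes at most $q\ge2$ values. We assume $1\le k<n$ and put $b=k+1$. Let $\mathcal K$ be the family of subsets of $V$ of size at most $b$, and let $N=|\mathcal K|=O(n^{k+1})$. We write $H(A|S)$ and $I(A;B|S)$ for entropy and mutual information under $P$, and we allow the sets to overlap. Logarithms are natural unless a base is shown. The parameters $\alpha,\epsilon,\delta$ lie in $(0,1/2]$, and $\tilde O$ hides a fixed power of $k\log(nq/(\alpha\epsilon\delta))$. In upper bounds, arithmetic operations, logarithms and random draws have unit cost.

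A distribution *factorizes* over a graph if it is a product of nonnegative functions of the cliques. Every graph of tree-width at most $k$ is contained in a chordal graph whose cliques have size at most $b$. Throughout, $G$ is such a chordal graph over which $P$ factorizes. We do not assume that $P$ is positive. We write $\Gamma(A)$ for the set of neighbors of $A$ outside $A$, and use the following standard facts ([14, 18]).

- If $S$ separates $A$ from $B$ in $G$, then $I(A;B|S)=0$. This is the Markov property.
- The vertices can be ordered so that the earlier neighbors $\mathrm{pa}(v)$ of each $v$ form a clique. Then $\mathrm{pa}(v)$ separates $v$ from the other earlier vertices. The same holds for the induced order in any induced subgraph.
- The cliques $K_v=\{v\}\cup\mathrm{pa}(v)$ are the bags of a tree-decomposition of $G$. We call them the *true bags*.
- For every $Z\subseteq V$ there is a true bag $K$ such that each component of $G-K$ contains at most $|Z|/2$ elements of $Z$.

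Put $\omega(A)=\sum_{v\in V}|K_v\cap A|$. This function is additive, and $\omega(V)\le bn$. Both $|A|$ and the number of true bags meeting $A$ are at most $\omega(A)$.

Following [15], the model $(P,G)$ is *$\alpha$-strongly connected* if $I(D_1;D_2|S)>\alpha$ whenever $S$ is a minimal separator of $G$ and the nonempty sets $D_1,D_2$ partition a component of $G-S$. The empty set is a minimal separator when $G$ is disconnected. We will not use this assumption before Section 5.

Given $m$ independent samples, we denote empirical quantities by $\hat P,\hat{\mathbb E},\hat H,\hat I$. The add-one estimate of the marginal $P_Y$ is $\tilde P_Y=(m\hat P_Y+1)/(m+q^{|Y|})$. We need two sampling bounds whose errors decay as $1/m$. Independence tests with this rate appear in [4]. The appendix proves the forms used here.

**Lemma 1.** *Let $A,B,S$ be fixed disjoint sets, and let $\zeta(x)=\log\frac{P(x_A|x_{B\cup S})}{P(x_A|x_S)}$. For any $\eta\in(0,1)$, with probability at least $1-\eta$,*
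$$\hat{\mathbb E}\zeta\ \ge\ \tfrac12 I(A;B|S)-\frac{1+(|A|\log q+\log m+2)\log(1/\eta)}{m}.$$

**Lemma 2.** *Let $\kappa=\kappa(s,m)=c\,q^ss^2\log^2(nqm/\delta)/m$, where $c$ is a sufficiently large absolute constant. With probability at least $1-\delta/4$, the following hold.*

1. *For all $|Y|\le s$, we have $\mathrm{KL}(\hat P_Y\|P_Y)\le\kappa$ and $\mathrm{KL}(P_Y\|\tilde P_Y)\le\kappa$.*
2. *For all disjoint $A,B,S$ of total size at most $s$, if $I(A;B|S)=0$ then $\hat I(A;B|S)\le2\kappa$, and if $\hat I(A;B|S)\le2\kappa$ then $I(A;B|S)\le10\kappa$.*

We call a sample with these properties *$s$-accurate*.

## 3 Witnesses and Partitions

In this section and the next we fix a $6b$-accurate sample of size $m\ge n$, and put $\kappa=\kappa(6b,m)$ and $\gamma=50b\kappa$. Probabilities then refer only to the random choices of the algorithms.

For disjoint $S,D\subseteq V$, the function
$$g_{S,D}(Y)=I(Y\cap D;\,Y\setminus D\,|\,S)$$
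measures how much of the dependence across $D$ is visible on $Y$. It is nonnegative and nondecreasing in $Y$. Dropping the subscripts, we write $g(Y|U)=g(Y\cup U)-g(U)$, so that
$$g(Y|U)=H\big(Y\cap D\,|\,(U\cap D)\cup S\big)+H\big(Y\setminus D\,|\,(U\setminus D)\cup S\big)-H(Y|U\cup S).\tag{1}$$

Let $|S|\le b$ and $|Y|\le5b$, and put $Y'=Y\setminus S$. Call a set $A\subseteq Y'$ *detached* if $\hat I(A;Y'\setminus A|S)\le2\kappa$. The *local partition* $\rho(S,Y)$ of $Y'$ places two elements in the same block when no detached set contains exactly one of them. It can be computed in time $O(bm)+q^{O(k)}$.

**Lemma 3.** *Every block of $\rho(S,Y)$ lies in one component of $G-S$. If $D\subseteq V\setminus S$ and $D\cap Y$ is a union of blocks of $\rho(S,Y)$, then $g_{S,D}(Y)\le\gamma$.*

*Proof.* The intersection of $Y'$ with any component of $G-S$ is detached, by the Markov property and Lemma 2. This gives the first claim.

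We can reach $\rho(S,Y)$ from $\{Y'\}$ in at most $5b$ steps, each of which splits one block $E$ by a detached set $A$. Such a step increases the sum of the entropies of the blocks, given $S$, by
$$I(E\cap A;E\setminus A|S)\le I(A;Y'\setminus A|S)\le10\kappa.$$
Hence $\sum_{E\in\rho(S,Y)}H(E|S)\le H(Y|S)+\gamma$. By subadditivity, the left side is at least $H(Y\cap D|S)+H(Y\setminus D|S)$. □

Chechetka and Guestrin ([7]) bound the dependence across a cut by a sum over all true bags. Our sample bound requires a local version, in which a set is charged only for the bags that it meets.

**Lemma 4.** *If $A\subseteq D\subseteq V\setminus S$, then*
$$H\big(A\,|\,(D\setminus A)\cup S\big)-H(A|V\setminus A)\ \le\sum_{v:\,K_v\cap A\ne\emptyset}g_{S,D}(K_v).$$

*Proof.* Write $g=g_{S,D}$. First let $U$ be the union of the bags in a connected subtree of the true tree-decomposition. We claim that $g(U)$ is at most the sum of $g$ over these bags. Add the bags one at a time, keeping the subtree connected. When a bag $K$ is added to the current union $U'$, the Markov property gives $H(K|U'\cup S)=H(K|(K\cap U')\cup S)$. The first two terms of (1) can only grow when $U'$ is replaced by $K\cap U'$. So $g(K|U')\le g(K|K\cap U')\le g(K)$, which proves the claim.

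Now let $A_1,A_2,\dots$ be the components of $G[A]$, and let $U_j=A_j\cup\Gamma(A_j)$. The sets $\Gamma(A_j)$ avoid $A$. Subadditivity and the Markov property give, respectively,
$$H\big(A|(D\setminus A)\cup S\big)\le\sum_jH\big(A_j|(\Gamma(A_j)\cap D)\cup S\big),\qquad H(A|V\setminus A)=\sum_jH\big(A_j|\Gamma(A_j)\cup S\big).$$
The $j$th terms differ by $I\big(A_j;U_j\setminus D\,|\,(\Gamma(A_j)\cap D)\cup S\big)\le g(U_j)$. The true bags meeting $A_j$ form a connected subtree with union $U_j$. Each true bag is a clique, and so meets at most one $A_j$. The claim now gives the result. □

We turn to the search for a separator. Fix $W\subseteq V$ with $|W|\le4b$, and a target set $Z\subseteq V$. Let $S\in\mathcal K$, and let $\pi$ be a partition of $V\setminus S$. We call $\pi$ *balanced* if each block contains at most $|Z|/2$ elements of $Z$. A witness $K\in\mathcal K$ *hits* $(S,\pi)$ if some block of $\rho(S,K\cup W)$ meets two blocks of $\pi$. We write $\pi\vee\rho$ for the finest coarsening of $\pi$ in which each block of $\rho$ lies inside one block.

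We want a balanced pair that no true bag hits. Algorithm 1 returns a random balanced pair that any fixed witness is unlikely to hit. Each round computes only $2N$ of the $N^2$ local partitions.

---

$\pi_S\leftarrow$ the partition of $V\setminus S$ into singletons, for all $S\in\mathcal K$;
$w(K)\leftarrow1$ for all $K\in\mathcal K$; $\ R\leftarrow\lceil p^{-1}\log_{3/2}(2^nN^2)\rceil$;
**for** $j=1,\dots,R$ **do**
$\quad y(S)\leftarrow2^{|\pi_S|}$ if $\pi_S$ is balanced, and $y(S)\leftarrow0$ otherwise, for all $S\in\mathcal K$;
$\quad$ draw $S_j$ with probability proportional to $y$, and set $\sigma_j\leftarrow\pi_{S_j}$;
$\quad$ independently draw $L_j$ with probability proportional to $w$;
$\quad w(K)\leftarrow\frac32w(K)$ for all $K\in\mathcal K$ that hit $(S_j,\sigma_j)$;
$\quad\pi_S\leftarrow\pi_S\vee\rho(S,L_j\cup W)$ for all $S\in\mathcal K$;
**end**
**return** $(S_j,\sigma_j)$ for a uniformly random $j\in\{1,\dots,R\}$

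**Algorithm 1:** Finding a balanced pair, given $W$, $Z$ and $p\in(0,1)$. Here $|\pi_S|$ is the number of blocks. The algorithm aborts if all the $y(S)$ vanish.

---

**Lemma 5.** *Algorithm 1 returns a balanced pair. Each fixed $K\in\mathcal K$ hits this pair with probability at most $p$.*

*Proof.* Let $S^*$ be a true bag such that each component of $G-S^*$ contains at most half of $Z$. By Lemma 3, $\pi_{S^*}$ always refines the partition into these components. Thus $y(S^*)\ge1$ throughout, and the algorithm does not abort. Only balanced pairs are ever drawn.

Let $\bar y=\sum_Sy(S)$ and $\bar w=\sum_Kw(K)$ at the start of round $j$, and let $\bar y',\bar w'$ be the corresponding sums after the updates. Condition on the earlier rounds, and let $\theta$ be the probability that $L_j$ hits $(S_j,\sigma_j)$. Then $\mathbb E\bar w'=(1+\theta/2)\bar w$.

Merging blocks never increases $y(S)$, since an unbalanced partition stays unbalanced. If $L_j$ hits $(S,\pi_S)$, then $\pi_S$ loses a block and $y(S)$ is at least halved. So $\mathbb E\bar y'\le(1-\theta/2)\bar y$.

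Now $\bar w'$ depends only on $S_j$, and $\bar y'$ depends only on $L_j$. By independence,
$$\mathbb E[\bar w'\bar y']\le(1-\theta^2/4)\,\bar w\bar y\le\bar w\bar y.$$
Initially $\bar w\bar y\le2^nN^2$. If $K$ hits $(S_j,\sigma_j)$ in $\tau$ of the rounds, then at the end $\bar w\bar y\ge(3/2)^\tau$. Hence $\mathbb E(3/2)^\tau\le2^nN^2$, and Jensen's inequality gives $\mathbb E\tau\le pR$. The probability that $K$ hits the output is $\mathbb E\tau/R$. □

## 4 Partitions and Latent Decompositions

We apply Algorithm 1 recursively. A node $t$ of the recursion has a set $C_t$ of variables still to be modelled, and a disjoint set $W_t$ through which they interact with the other variables. As in algorithms for approximating tree-width ([17, 18]), we balance $C_t$ to bound the depth, and we balance $W_t$ to bound the width. Here, however, the separator $S_t$ may contain variables outside $C_t\cup W_t$. We keep these variables, so the bags $B_t$ need not form a tree-decomposition on $V$.

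---

create a root at depth $0$ with $(C,W)=(V,\emptyset)$; $\ h\leftarrow2\lfloor\log_2n\rfloor+1$; $\ p\leftarrow\delta_0/(bnh)$;
**for** each node $t$, in order of creation, **do**
$\quad Z\leftarrow C_t$ if the depth of $t$ is even, and $Z\leftarrow W_t$ otherwise;
$\quad(S_t,\sigma_t)\leftarrow$ the output of Algorithm 1 on $W_t,Z,p$; $\ B_t\leftarrow W_t\cup S_t$;
$\quad$ **for** each block $D$ of $\sigma_t$ that meets $C_t$ **do**
$\qquad$ create a child $u$ with $D_u=D$, $\ C_u=C_t\cap D$, $\ W_u=(W_t\cap D)\cup S_t$;
$\quad$ **end**
**end**

**Algorithm 2:** Building a latent decomposition, given $\delta_0\in(0,1)$.

---

We call a run *successful* if, at every node $t$, no true bag that meets $C_t$ hits $(S_t,\sigma_t)$.

**Lemma 6.** *Algorithm 2 creates at most $h$ levels and at most $nh$ nodes, with $|W_t|\le4b$ and $|B_t|\le5b$. It is successful with probability at least $1-\delta_0$. It computes $\tilde O(n^{k+4}/\delta_0)$ local partitions, and takes time $q^{O(k)}\tilde O(n^{k+4}/\delta_0)\cdot m$.*

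*Proof.* If $|W_t|\le3b$ at an even depth, then the children of $t$ have $|W|\le4b$, and its grandchildren have $|W|\le2b+b$. The size of $C_t$ is at least halved below each even depth, and every $C_t$ is nonempty. This gives at most $h$ levels. The sets $C_t$ in one level are disjoint, so there are at most $nh$ nodes, and $\sum_t\omega(C_t)\le bnh$.

Given the choices made before node $t$, Lemma 5 bounds the probability of failure at $t$ by $p\,\omega(C_t)$. So the expected number of failing nodes is at most $p\cdot bnh=\delta_0$.

Finally, each node computes at most $2NR$ local partitions, where $R=\tilde O(n^2/\delta_0)$. The bookkeeping costs $O(bn)$ for each of them. □

The error at a node is measured by its *leak*
$$\Lambda_t=I(C_t;V\setminus C_t\,|\,W_t).$$
To bound the leaks we use a potential defined by the true graph. For disjoint $C$ and $W$, let
$$\Phi(C,W)=\sum_{v\in C}H\big(v\,|\,(\mathrm{pa}(v)\cap C)\cup W\big),\qquad\Psi(C,W)=\Phi(C,W)-H(C|V\setminus C).$$
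The chain rule gives $\Phi(C,W)\ge H(C|W)$, and so $\Lambda_t\le\Psi(C_t,W_t)$. The Markov property gives $\Psi(V,\emptyset)=0$.

**Lemma 7.** *In a successful run, every node $t$ satisfies*
$$\sum_{u\text{ child of }t}\Psi(C_u,W_u)\le\Psi(C_t,W_t)+2\gamma\,\omega(C_t).$$

*Proof.* Drop the subscript $t$. Put $S_0=C\cap S$ and $C'=C\setminus S$, so that the sets $C_u$ partition $C'$. By Lemma 3, for every child $u$ and every true bag $K_v$ meeting $C$,
$$g_{S,D_u}(K_v)\le g_{S,D_u}(K_v\cup W)\le\gamma.\tag{2}$$

We first show that removing $S$ does not increase the potential. For each $x_W$, consider the distribution $F(x_C)=\prod_{v\in C}P(x_v|x_{\mathrm{pa}(v)\cap C},x_W)$, with conditionals on null events chosen arbitrarily. Then $\Phi(C,W)=\mathbb E_P[-\log F]$. Since $F$ factorizes over $G[C]$, its conditional given $x_{S_0}$ factorizes over $G[C']$. Therefore
$$F(x_C)=F(x_{S_0})\prod_{v\in C'}F(x_v|x_{\mathrm{pa}(v)\cap C'},x_{S_0}).$$
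Cross-entropy is at least entropy. Applying this to each factor gives
$$\Phi(C,W)\ge H(S_0|W)+\Phi(C',W\cup S_0)\ge H(S_0|W)+\Phi(C',W\cup S).$$
The chain rule also gives $H(C|V\setminus C)\le H(S_0|W)+H(C'|V\setminus C')$. Subtracting,
$$\Psi(C',W\cup S)\le\Psi(C,W).\tag{3}$$

Next, let $v\in C_u$, and compare its terms in $\Phi(C_u,W_u)$ and in $\Phi(C',W\cup S)$. The first conditions on $S$ and a subset of $(K_v\cup W)\cap D_u$. The second conditions in addition on a subset of $(K_v\cup W)\setminus D_u$. Their difference is a conditional mutual information bounded by $g_{S,D_u}(K_v\cup W)$. By (2),
$$\sum_u\Phi(C_u,W_u)\le\Phi(C',W\cup S)+\gamma|C|.\tag{4}$$

Finally, apply Lemma 4 with $A=C_u$ and $D=D_u$. Since $(D_u\setminus C_u)\cup S\subseteq V\setminus C'$, we get from (2) that $H(C_u|V\setminus C_u)\ge H(C_u|V\setminus C')-\gamma\,\omega(C_u)$. By subadditivity,
$$\sum_uH(C_u|V\setminus C_u)\ge H(C'|V\setminus C')-\gamma\,\omega(C).\tag{5}$$
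Subtract (5) from (4), and apply (3). □

**Proposition 8.** *In a successful run, $\sum_t\Lambda_t\le bnh^2\gamma$.*

*Proof.* By Lemma 7, the total potential of a level exceeds that of the previous level by at most $2bn\gamma$. So the leaks at depth $d$ sum to at most $2bn\gamma d$. Now sum over $d<h$. □

A run defines a distribution $Q$ on $V$ by the following sampling procedure. Node $t$ receives values for $W_t$ from its parent. It draws values for $B_t\setminus W_t$ from $\tilde P_{B_t}$, conditioned on the values received. It outputs the values of $S_t\cap C_t$, and passes the values of $W_u$ to each child $u$.

Each variable is output exactly once, and every other draw of it is treated as a separate latent variable. With these copies distinguished, the bags do form a tree-decomposition. Thus $Q$ is a marginal of a graphical model of tree-width less than $5b$ on at most $bnh$ variables.

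**Corollary 9.** *Let $P$ factorize over any graph of tree-width at most $k$. From $\tilde O(q^{6k+6}n/\epsilon)$ samples, and in time $q^{O(k)}\tilde O(n^{k+5}/(\epsilon\delta))$, we can compute a latent-variable model of tree-width at most $5k+4$ whose marginal $Q$ on $V$ satisfies $\mathrm{KL}(P\|Q)\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* Take $\delta_0=\delta/2$, and suppose that the sample is accurate and the run is successful. Let $Q_t(x_{C_t}|x_{W_t})$ be the law of the outputs in the subtree of $t$, and let
$$e_t=\mathbb E_P\log\frac{P(x_{C_t}|x_{W_t})}{Q_t(x_{C_t}|x_{W_t})}.$$
The law $Q_t$ is a marginal of $\tilde P_{B_t}(x_{B_t}|x_{W_t})\prod_uQ_u(x_{C_u}|x_{W_u})$, where $u$ ranges over the children of $t$. Marginalization does not increase divergence, so
$$e_t\le\mathrm{KL}(P_{B_t}\|\tilde P_{B_t})+\sum_u\big(e_u+H(C_u|W_u)\big)-H(C_t\setminus S_t|B_t).$$
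The chain rule gives $H(C_t\setminus S_t|B_t)\ge\sum_uH(C_u|V\setminus C_u)$. Hence $e_t\le\kappa+\sum_u(e_u+\Lambda_u)$. By Proposition 8, $\mathrm{KL}(P\|Q)\le nh\kappa+bnh^2\gamma$, which is at most $\epsilon$ for the stated sample size. The time bound follows from Lemma 6. □

For proper learning we need a second consequence. The bags $B_t$ can stand in for the true bags as witnesses, whatever the separator.

**Lemma 10.** *In a successful run, all disjoint $\Omega,D\subseteq V$ satisfy*
$$I(D;V\setminus D\,|\,\Omega)\le\sum_tg_{\Omega,D}(B_t)+bnh^2\gamma.$$

*Proof.* Write $g=g_{\Omega,D}$, fix a node $t$, and put $C'=C_t\setminus S_t$. Since $g$ is monotone and nonnegative, $g(C_t|W_t)\le g(B_t)+g(C'|B_t)$.

Expand $g(C'|B_t)$ by (1). For each child $u$ we have $W_u\subseteq B_t$. So each of the first two terms is at most the sum over $u$ of the corresponding terms of $g(C_u|W_u)$. For the third term,
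$$H(C'|B_t\cup\Omega)\ge\sum_uH\big(C_u|(V\setminus C_u)\cup\Omega\big)\ge\sum_u\big(H(C_u|W_u\cup\Omega)-\Lambda_u\big).$$
The last step uses $I(C_u;V\setminus C_u|W_u\cup\Omega)\le\Lambda_u$. This follows from the chain rule, because every element of $\Omega$ belongs to one of the two sides. Therefore
$$g(C_t|W_t)\le g(B_t)+\sum_u\big(g(C_u|W_u)+\Lambda_u\big).$$
At the root, the left side is $I(D;V\setminus D|\Omega)$. Unroll the recursion and apply Proposition 8. □

## 5 Partitions and Tree-Decompositions

Now suppose that $(P,G)$ is $\alpha$-strongly connected. Choose $m=\tilde O(q^{6k+6}n/\alpha)$ so that $2bnh^2\gamma\le\alpha$. Run Algorithm 2 independently $\lceil\log_2(4/\delta)\rceil$ times on the same sample, with $\delta_0=1/2$, and let $\mathcal B$ be the family of all bags produced. For $\Omega\in\mathcal K$, let $\pi(\Omega)$ be the partition of $V\setminus\Omega$ obtained from singletons by joining with $\rho(\Omega,B)$ for every $B\in\mathcal B$.

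These partitions determine a family of tree-decompositions that can be searched by dynamic programming, in the manner of [2, 5, 15]. We describe the family as follows.

- A *state* is either the root state $(\emptyset,V)$, or a pair $(S,C)$ with $|S|\le k$ and $C\in\pi(S)$.
- A *move* at $(S,C)$ is a set $\Omega\in\mathcal K$ such that $S\subsetneq\Omega\subseteq S\cup C$ and $C\setminus\Omega$ is a union, possibly empty, of blocks of $\pi(\Omega)$.
- A *plan* for $(S,C)$ consists of a move $\Omega$ and, for each block $D\subseteq C\setminus\Omega$ of $\pi(\Omega)$, a state $(S',D)$ with $S'\subseteq\Omega$ together with a plan for that state.

The moves of a plan for $(S',D)$ all lie in $S'\cup D$. Hence the moves of a plan $T$ for the root state form a tree-decomposition of width at most $k$, with at most $n$ bags. With products and sums taken over the nodes of $T$, put
$$P_T(x)=\prod P(x_\Omega|x_S),\qquad\hat L(T)=\sum\hat H(\Omega|S).$$

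**Lemma 11.** *If the sample is $6b$-accurate and at least one run is successful, then some root plan $T^*$ has $P_{T^*}=P$.*

*Proof.* Let $\Omega\in\mathcal K$. Let $D$ be a component of $G-\Omega$ such that $I(A;D\setminus A|\Omega)>\alpha$ for all $\emptyset\ne A\subsetneq D$. We claim that $D\in\pi(\Omega)$. By Lemma 3, $D$ is a union of blocks of $\pi(\Omega)$. Suppose that one of them is a proper subset $A$ of $D$. Lemma 3 gives $g_{\Omega,A}(B)\le\gamma$ for all $B\in\mathcal B$. Lemma 10 then gives
$$I(A;D\setminus A|\Omega)\le nh\gamma+bnh^2\gamma\le\alpha,$$
a contradiction.

Next let $\Omega$ be a maximal clique of $G$, let $D$ be a component of $G-\Omega$, and put $S=\Gamma(D)\subseteq\Omega$. Consider the subtree of true bags meeting $D$ and, for each $s\in S$, the subtree of true bags containing $s$. These subtrees intersect pairwise, so they have a common node. Hence some $v\in D$ is adjacent to all of $S$. The maximality of $\Omega$ now implies $S\ne\Omega$, and so $|S|\le k$.

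Both $D$ and the component of $G-S$ containing $\Omega\setminus S$ have neighborhood $S$. Thus $S$ is a minimal separator. By the Markov property and strong connectivity, $I(A;D\setminus A|\Omega)=I(A;D\setminus A|S)>\alpha$ for all $\emptyset\ne A\subsetneq D$. The claim shows that $D$ belongs to both $\pi(\Omega)$ and $\pi(S)$. In particular, for every maximal clique $\Omega$, the blocks of $\pi(\Omega)$ are exactly the components of $G-\Omega$.

Let $\Omega'$ be a maximal clique containing $S\cup\{v\}$. Then $S\subsetneq\Omega'\subseteq S\cup D$, and $D\setminus\Omega'$ is a union of components of $G-\Omega'$. So $\Omega'$ is a move at the state $(S,D)$. Starting from any maximal clique and repeating this construction, we obtain a root plan $T^*$. At each of its nodes the Markov property gives $P(x_C|x_S)=P(x_\Omega|x_S)\prod_DP(x_D|x_{\Gamma(D)})$, where $D$ ranges over the blocks in $C\setminus\Omega$. Hence $P_{T^*}=P$. □

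We choose among the plans with a second, independent sample of size $m'$. For the rest of this section, hats and tildes refer to that sample. There may be exponentially many plans, but their errors decompose into terms drawn from a much smaller family. The decomposition uses the heavy-path idea of [19].

**Lemma 12.** *Fix the partitions, and suppose that some root plan $T^*$ has $P_{T^*}=P$. Let $T$ be a root plan minimizing $\hat L$, and let $Q(x)=\prod\tilde P_\Omega(x_\Omega|x_S)$ over the nodes of $T$. Then $m'=\tilde O(q^{k+1}n/\epsilon)$ samples suffice for $\mathrm{KL}(P\|Q)\le\epsilon$ with probability at least $1-\delta/2$.*

*Proof.* Given any root plan, list the variables by depth-first search. At a node with state $(S,C)$ and move $\Omega$, first list $\Omega\setminus S$ in increasing order. Then visit the children $(S',D)$ in order of increasing $|D|$, breaking ties by least element. For $v\in\Omega\setminus S$, let $J_v$ consist of $S$ and the earlier elements of $\Omega\setminus S$. Let $U_v\supseteq J_v$ be the set of all variables listed before $v$. Then
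$$\log\frac{P(x)}{P_T(x)}=\sum_v\zeta_v(x),\qquad\zeta_v(x)=\log\frac{P(x_v|x_{U_v})}{P(x_v|x_{J_v})}.$$

We count the triples $(v,J_v,U_v)$ that occur over all plans. Given $S\subsetneq\Omega$, the set $\Omega$ is a move at no more than two states $(S,C)$, since $C$ must contain $\Omega\setminus S$. So there are at most $2^{b+1}N$ pairs of a state and a move.

The set $V\setminus U_v$ consists of the unlisted part of $C$ and, for each proper ancestor, the blocks of the children that it has not yet visited. The first part, and also $J_v$, is determined by the state, the move and $v$. The contribution of an ancestor is determined by its state, its move and the block through which the search is passing. This contribution is empty unless that block has a later sibling. In that case the block is at most half as large as the ancestor's set $C$. So at most $\log_2n$ ancestors contribute, and the number of triples is at most
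$$M=(2^{b+1}Nn+1)^{1+\log_2n},\qquad\log M=O(b\log^2n).$$

Apply Lemma 1 to each triple, with $A=\{v\}$ and $\eta=\delta/(4M)$. Apply Lemma 2 with $s=b$, and put $\kappa'=\kappa(b,m')$. With probability at least $1-\delta/2$, the sample is $b$-accurate and every triple satisfies $\hat{\mathbb E}\zeta_v\ge\frac12\mathbb E\zeta_v-\kappa''$, where $\kappa''=O(\log(qm')\log(M/\delta)/m')$. Summing over $v$,
$$\mathrm{KL}(P\|P_T)\le2\,\hat{\mathbb E}\log(P/P_T)+2n\kappa''.$$

At each node, $\hat{\mathbb E}[-\log P(x_\Omega|x_S)]-\hat H(\Omega|S)$ is a conditional divergence. It lies between $0$ and $\mathrm{KL}(\hat P_\Omega\|P_\Omega)\le\kappa'$. Therefore
$$\hat{\mathbb E}[-\log P_T]\le\hat L(T)+n\kappa'\le\hat L(T^*)+n\kappa'\le\hat{\mathbb E}[-\log P]+n\kappa',$$
and so $\mathrm{KL}(P\|P_T)\le2n(\kappa'+\kappa'')$. Replacing $P_T$ by $Q$ adds at most $\mathrm{KL}(P_\Omega\|\tilde P_\Omega)\le\kappa'$ for each node. Thus $\mathrm{KL}(P\|Q)\le3n\kappa'+2n\kappa''$, which is at most $\epsilon$ for the stated $m'$. □

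---

from the first sample, compute $\mathcal B$ and the partitions $\pi(\Omega)$ for $\Omega\in\mathcal K$;
**for** each state $(S,C)$, in order of increasing $|C|$, **do**
$$\mathrm{cost}(S,C)\leftarrow\min_{\text{moves }\Omega}\Big[\hat H(\Omega|S)+\sum_{D\in\pi(\Omega),\ D\subseteq C}\ \ \min_{\text{states }(S',D),\ S'\subseteq\Omega}\mathrm{cost}(S',D)\Big];$$
**end**
**return** a plan attaining $\mathrm{cost}(\emptyset,V)$, and the distribution $Q$ of Lemma 12

**Algorithm 3:** Proper learning. A minimum over an empty set is $+\infty$.

---

**Theorem 13.** *Let $(P,G)$ be an $\alpha$-strongly connected graphical model of tree-width at most $k$, on $n$ variables with at most $q$ values each. Given $k,\alpha,\epsilon,\delta$, Algorithm 3 uses*
$$\tilde O\!\left(\frac{q^{6k+6}\,n}{\alpha}+\frac{q^{k+1}\,n}{\epsilon}\right)\ \text{samples}\qquad\text{and}\qquad q^{O(k)}\,\tilde O\!\left(\frac{n^{k+5}}{\alpha}+\frac{n^{k+2}}{\epsilon}\right)\ \text{time}.$$
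*With probability at least $1-\delta$, it returns a tree-decomposition of width at most $k$, and a distribution $Q$ factorizing over it, such that $\mathrm{KL}(P\|Q)\le\epsilon$.*

*Proof.* The first sample fails to be $6b$-accurate with probability at most $\delta/4$. If it is accurate, then all the runs of Algorithm 2 fail with probability at most $\delta/4$. Lemmas 11 and 12 now give correctness and the sample bound.

By Lemma 6, computing $\mathcal B$ takes time $q^{O(k)}\tilde O(n^{k+4}m)$. The partitions $\pi(\Omega)$ need only $N|\mathcal B|=\tilde O(n^{k+2})$ further local partitions. To list the moves, we enumerate the pairs $S\subsetneq\Omega$. If each partition stores its block labels and block sizes, then a move is checked and evaluated in time $q^{O(k)}(n+m')$. So the dynamic program takes time $q^{O(k)}N(n+m')$. □

The sample size is nearly optimal for fixed $k$ and $q$ when $\epsilon\le\alpha$. Product distributions are $\alpha$-strongly connected for every $\alpha$, and it is a standard fact that they require $\Omega(n/\epsilon)$ samples.

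## 6 Set Covers and the Exponent

The randomized Strong Exponential Time Hypothesis (SETH) states that for every $\xi>0$ there is an $s$ such that no bounded-error randomized algorithm decides the satisfiability of $s$-CNF formulas on $\nu$ variables in time $O(2^{(1-\xi)\nu})$. In this section, a *proper learner* is an algorithm that meets the conclusion of Theorem 13 with $\alpha=1/2$ and $\delta=1/3$. It is charged $n$ steps for reading a sample.

**Theorem 14.** *Assume randomized SETH, and let $0<\xi<1$.*

1. *For each fixed $k\ge3$, no proper learner runs in time $n^{k-1-\xi}\,\mathrm{poly}(q,1/\epsilon)$, where the polynomial may depend on $k$.*
2. *For binary variables, with $k$ part of the input, no proper learner runs in time $2^{O(k)}\,n^{(1-\xi)k}\,\mathrm{poly}(n,1/\epsilon)$.*

*Proof.* We begin with the reduction from satisfiability to set cover of Pătraşcu and Williams ([16]). Split the variables of an $s$-CNF formula into $r$ groups of size at most $\lceil\nu/r\rceil$. The universe has one element for each clause and one for each group. Each assignment to a group gives a set $A_i$, consisting of that group and the clauses that the assignment satisfies. The covers by at most $r$ sets correspond exactly to the satisfying assignments. By duplicating an element, we take the universe to be $\{0,\dots,d-1\}$, where $d=q^\ell=\mathrm{poly}(\nu)$ and $q$ is a power of two. Put $k=r+\ell$.

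Draw a uniform element $J$ of the universe and a uniform bit $\beta$. The following variables, which are independent given $(J,\beta)$, define $P$:

- the $\ell$ digits of $J$ in base $q$;
- for each set $A_i$, a bit $X_i$ that equals $\beta$ if $J\in A_i$, and is uniform otherwise;
- bits $Y_1,\dots,Y_{k+2}$, each equal to $1$ with probability $\theta(J,\beta)=\frac14+\frac{2J+\beta}{4d}$.

Suppose that the formula is satisfiable. Let $S$ consist of the digits and the $r$ variables $X_i$ of a cover. These $k$ variables determine $(J,\beta)$. So $P$ factorizes over the graph in which $S$ is a clique and every other vertex has neighborhood $S$. This graph is chordal and has tree-width $k$. Its only minimal separator is $S$, and the resulting components are single vertices. The model is therefore $\alpha$-strongly connected for every $\alpha$.

Let $Q$ factorize over a tree-decomposition of width at most $k$. Make each bag a clique, and order the vertices of this chordal graph as in Section 2. Let $Y$ be the last of the $Y_i$, and let $U$ be its set of earlier neighbors. Since $|U|\le k$, some other variable $Y'$ among the $Y_i$ lies outside $U$. The chain rule for divergence gives $\mathrm{KL}(P\|Q)\ge I(Y;Y'|U)$.

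We claim that this is bounded below unless $U$ contains all the digits and a cover. If $U$ omits a digit, choose $j,j'$ differing only in that digit, and put $z=(j,0)$ and $z'=(j',0)$. If $U$ contains all the digits but its sets miss an element $j$, put $z=(j,0)$ and $z'=(j,1)$. In either case, let $x_U$ agree with $j$ on the digits and be zero elsewhere. Each of the two events $\{(J,\beta)=z,\ x_U\}$ and $\{(J,\beta)=z',\ x_U\}$ has probability at least $a=4^{-k}/(2d)$. Hence
$$\mathrm{Cov}(Y,Y'\,|\,x_U)=\mathrm{Var}(\theta\,|\,x_U)\ge a^2\big(\theta(z)-\theta(z')\big)^2\ge\frac{a^2}{16d^2}.$$
By Pinsker's inequality, $I(Y;Y'|U)\ge2a\big(a^2/(16d^2)\big)^2=a^5/(128d^4)$.

Run the learner with $\epsilon=a^5/(256d^4)$, so that $1/\epsilon=2^{O(k)}\mathrm{poly}(\nu)$. We stop it when it reaches its time bound, and accept if $U$ contains a cover by at most $r$ sets. An unsatisfiable formula is never accepted. For a satisfiable formula, with probability at least $2/3$ the set $U$ contains all $\ell$ digits and a cover, and that cover has at most $k-\ell=r$ sets. Building the instance, drawing one sample and checking the output each take time $n\cdot\mathrm{poly}(\nu)$.

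For the first claim, take $\ell=1$, $q=d$ and $r=k-1$. Then $n=O(2^{\nu/r})$, and the total time is $2^{(1-\xi/r)\nu}\mathrm{poly}(\nu)$. For the second, take $q=2$, $\ell=O(\log\nu)$ and $r=\lceil\sqrt\nu\rceil$. Then both $k$ and $\log_2n$ are $(1+o(1))\sqrt\nu$, and the total time is $2^{(1-\xi+o(1))\nu}$. In both cases the saving in the exponent is independent of $s$, which contradicts SETH. □

## 7 Conclusions

Strongly connected graphical models of tree-width $k$ can be properly learnt from a nearly linear number of samples in time $n^{k+O(1)}$, without an entropy oracle. Under SETH, the best exponent for algorithms polynomial in the alphabet size and $1/\epsilon$ lies between $k-1$ and $k+5$. We have not determined the additive constant, and we have not optimized the factor $q^{6k+6}$. Strong connectivity enters only in Lemma 11, where it is used to obtain width $k$ with no latent variables. It would be interesting to know whether the same exponent can be reached when $P$ is only close to a model of tree-width $k$.

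## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We have $\mathbb E\zeta=I(A;B|S)$ and $\mathbb Ee^{-\zeta}\le1$. Since $\zeta\le-\log P(x_A|x_S)$, we also have $\Pr[\zeta>|A|\log q+t]\le e^{-t}$ for $t\ge0$. Put $\tau=|A|\log q+\log m$ and $\zeta'=\min(\zeta,\tau)$. Then
$$\mathbb E\zeta'\ge\mathbb E\zeta-1/m,\qquad\mathbb Ee^{-\zeta'}\le1+1/m.$$

Let $\phi(z)=e^{-z}-1+z$ and $\lambda=1/(\tau+2)$. We claim that $\phi(\lambda z)\le\frac\lambda2\phi(z)$ for all $z\le\tau$. The function $\phi(z)/z^2=\int_0^1(1-t)e^{-tz}\,dt$ is decreasing. So for $z\le0$ we have $\phi(\lambda z)\le\lambda^2\phi(z)$, which suffices. For $0\le z\le\tau$, use $\phi(\lambda z)\le\lambda^2z^2/2$ and $\phi(z)\ge z^2/(2+z)\ge\lambda z^2$. Here the bound $\phi(z)\ge z^2/(2+z)$ is equivalent to $\tanh(z/2)\le z/2$.

Since $\mathbb E\phi(\zeta')\le\mathbb E\zeta'+1/m$, the claim gives
$$\mathbb Ee^{-\lambda\zeta'}=1-\lambda\mathbb E\zeta'+\mathbb E\phi(\lambda\zeta')\le\exp\!\Big(-\frac\lambda2\big(\mathbb E\zeta'-1/m\big)\Big).$$
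Apply Markov's inequality to the product of $e^{-\lambda\zeta'}$ over the $m$ samples. With probability at least $1-\eta$,
$$\hat{\mathbb E}\zeta\ge\hat{\mathbb E}\zeta'\ge\frac{\mathbb E\zeta'-1/m}{2}-\frac{\log(1/\eta)}{\lambda m}\ge\frac{\mathbb E\zeta}{2}-\frac{1+(\tau+2)\log(1/\eta)}{m}.\qquad\square$$

*Proof of Lemma 2.* We take three union bounds, each with failure probability at most $\delta/12$.

First, the method of types ([9, Theorem 11.2.1]) gives $\Pr[\mathrm{KL}(\hat P_Y\|P_Y)>\kappa]\le(m+1)^{q^s}e^{-m\kappa}$. There are at most $(n+1)^s$ sets $Y$, so the first inequality of part 1 follows.

Second, let $n_y$ be the number of samples with $x_Y=y$, and let $p_y=P_Y(y)$. The divergence between Bernoulli distributions with means $a$ and $p$ is at least $(\sqrt a-\sqrt p)^2$. The Chernoff bound therefore gives $|\sqrt{n_y}-\sqrt{mp_y}|\le\sqrt L$, except with probability $2e^{-L}$. We take $L=\log(24q^s(n+1)^s/\delta)$, which covers all $Y$ and $y$. On this event,
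$$|mp_y-n_y-1|\le2\sqrt{Ln_y}+L+1\le4L\sqrt{n_y+1}.$$
Put $r_y=(n_y+1)/m$ and $r=\sum_yr_y$, so that $\tilde P_Y(y)=r_y/r$. Using $\log t\le t-1$ twice,
$$\mathrm{KL}(P_Y\|\tilde P_Y)\le\sum_yp_y\Big(\frac{p_y}{r_y}-1\Big)+r-1=\sum_y\frac{(p_y-r_y)^2}{r_y}\le\frac{16q^sL^2}{m}\le\kappa.$$

Third, apply Lemma 1 to each of the at most $(3n+1)^s$ triples in part 2. This gives $\hat{\mathbb E}\zeta\ge\frac12I(A;B|S)-\kappa$ for all of them. Writing $\Delta_Y=\mathrm{KL}(\hat P_Y\|P_Y)$, we have the identity
$$\hat I(A;B|S)=\hat{\mathbb E}\zeta+\Delta_{A\cup B\cup S}+\Delta_S-\Delta_{A\cup S}-\Delta_{B\cup S},$$
so $|\hat I(A;B|S)-\hat{\mathbb E}\zeta|\le2\kappa$. If $I(A;B|S)=0$, then $\zeta=0$ almost surely, and $\hat I(A;B|S)\le2\kappa$. If $\hat I(A;B|S)\le2\kappa$, then $\hat{\mathbb E}\zeta\le4\kappa$, and $I(A;B|S)\le10\kappa$. □
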